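# No likelihood-based cross-modal objective captures variation in surjective data with few samples

Claude

*Autonomous unpublished manuscript*

## Abstract

In surjective multimodal data, one label describes many datapoints. Wolff et al. (2022) showed that the cross-modal term of a mixture-of-experts VAE, an expected log-likelihood, is maximized by a model that ignores their variation. We ask whether any other function of the likelihoods of $K$ latent samples can repair this. Consider labels with up to $N$ datapoints, and functions that lose at most $b\ge2$ bits to cancellation when averaged. We prove that

$$K=\Theta\Big(\sqrt N+\frac{N}{b+\log\log N}\Big)$$

samples are necessary and sufficient to approximate the maximum likelihood mixture for every decoder family. A logarithmic factor below this threshold, every such function has a Gaussian example whose optimum gives 99% of the datapoints less than 1% of the likelihood that this mixture gives them.

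## 1 Introduction

A class label typically describes thousands of images, and a model that generates images from the label should reproduce their variety. The MMVAE (Shi et al., 2019) learns this direction by sampling a latent code from a label expert and scoring a training image under the decoded distribution. Wolff et al. (2022) proved that the expected log-likelihood of this procedure is maximized by a constant decoder. Daunhawer et al. (2022) studied a related limitation of the value of the ELBO.

The theorem of Wolff et al. concerns one sample and one function, the logarithm. Many alternatives use several samples: importance weighting (Burda et al., 2016; Morningstar et al., 2022), jackknife corrections (Nowozin, 2018), second-order Jensen bounds (Masegosa, 2020), and truncated series for the logarithm (Tajwar et al., 2026).

The closest general result is due to Frongillo et al. (2022). They show that the expectation of a $K$-sample loss is a polynomial in the model, that no one-sample loss is strictly proper, and that no finite $K$ implements cross-entropy exactly. This leaves open whether a few samples can give approximately correct *maximizers*.

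We determine how many samples this takes. Our main result, Theorem 1, extends the failure found by Wolff et al. to every function of $K$ likelihoods. The function need not be monotone, continuous, or an evidence lower bound. Theorem 2 gives a matching construction.

Trade-offs of this shape between degree and coefficient size are known for polynomials that represent a prescribed Boolean function (Nisan and Szegedy, 1994; Servedio et al., 2012; Bogdanov and Williamson, 2017). We borrow their use of derivative inequalities and of Chebyshev polynomials on blocks. Here, however, no function is prescribed: an objective can have the right maximizers without resembling the logarithm. Proposition 2 exploits this to solve a natural special case with only $O(\log N)$ samples. The main work is to exclude such objectives in general.

## 2 Method

Fix a label $c$ with datapoints $\{x^{(n)}\}_{n\in S}$, where $|S|\le N$. The label expert draws a code $g$, and the decoder maps it to the parameter $\tau(g)$ of a density $f(x\mid\tau)$. Define the relative likelihoods

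$$u_n(\tau)=\frac{f(x^{(n)}\mid\tau)}{\max_{\tau'}f(x^{(n)}\mid\tau')}.$$

We assume that the maxima are positive and finite, and that the vectors $u(\tau)$ form a compact set $U\subset[0,1]^S$. We call $U$ a *class*. A flexible expert and decoder induce an arbitrary distribution $q$ on $U$, which gives datapoint $n$ the relative likelihood $p_n=\mathbb E_q u_n$.

A maximum likelihood mixture maximizes $\sum_n\log p_n$. Its fitted values $p_n^*$ are unique by strict concavity. Differentiating towards a point mass gives the standard condition (Lindsay, 1983)

$$\frac1{|S|}\sum_{n\in S}\frac{u_n}{p_n^*}\le1\qquad\text{for all }u\in U.\tag{1}$$

For $\eta\in(0,1)$, we say that $q$ **$\eta$-covers** the class if $p_n\ge\eta p_n^*$ for at least $\eta|S|$ datapoints.

A **$K$-sample objective** is a measurable function $\Phi$ on $[0,1]^K$ that is bounded above and finite on positive arguments. It may depend on $N$. Training maximizes

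$$L_\Phi(q)=\sum_{n\in S}\mathbb E\,\Phi(u_n^1,\dots,u_n^K),\qquad u^1,\dots,u^K\overset{\text{iid}}{\sim}q.\tag{2}$$

Up to an additive constant, $K=1$ and $\Phi=\log$ give the term analyzed by Wolff et al. Importance weighting corresponds to $\Phi(v)=\log\frac1K\sum_kv_k$.

**Set classes.** Let $\delta=N^{-2}$. A *set class* has components $0,\dots,N$ and a nonempty set $A_n\subseteq\{1,\dots,N\}$ for each datapoint. Its likelihoods are $u_n(j)=1$ for $j\in A_n$ and $u_n(j)=\delta$ otherwise.

Every set class arises from distinct datapoints and a unit-variance Gaussian decoder with $N+1$ available means. Take orthonormal vectors $e_j,e'_n$, put $s^2=\log(1/\delta)$, and use the means $se_j$ and the datapoints

$$x^{(n)}=s\sum_{j\in A_n}e_j+s\sqrt{N+1-|A_n|}\;e'_n .$$

Then $\|x^{(n)}-se_j\|^2=s^2(N+2)-2s^2\,\mathbb 1\{j\in A_n\}$, as required.

Let $V_1,\dots,V_K$ be independent, each equal to $1$ with probability $t$ and to $\delta$ otherwise. Then

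$$\psi(t)=\mathbb E\,\Phi(V_1,\dots,V_K)-\Phi(\delta,\dots,\delta)$$

is a polynomial of degree at most $K$ with $\psi(0)=0$. On a set class, (2) equals a constant plus

$$F(q)=\sum_{n\in S}\psi\big(q(A_n)\big).$$

The point mass on component $0$ has $F=0$.

We call $H=\max_{[0,1]}\psi$ the *reward* of $\Phi$. If $H=0$, component $0$ is optimal on every set class although it explains no datapoint. We therefore assume $H>0$. We say that $\Phi$ **cancels at most $b$ bits** if

$$|\Phi(v)-\Phi(\delta,\dots,\delta)|\le2^bH\qquad\text{for all }v\in\{\delta,1\}^K.$$

Every coordinatewise nondecreasing $\Phi$ satisfies this with $b=0$, and $b=\infty$ imposes no restriction. Write $\beta=b+\log\log N$.

**Theorem 1.** *For each $\eta\in(0,1)$ there are $c_0>0$ and $N_0$ with the following property. Let $N\ge N_0$ and $b\in[0,\infty]$, and let $\Phi$ be a $K$-sample objective that cancels at most $b$ bits. Assume either*

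*(a) $K\min(K,\beta)\le c_0N/\log N$, or*

*(b) $\eta\ge0.99$ and $K\min(K,\beta)\le c_0N$.*

*Then there is a set class with at most $N$ datapoints that no maximizer of $L_\Phi$ $\eta$-covers.*

(Proof) Suppose that every such class has a maximizer that $\eta$-covers it. In case (b) we may take $\eta=0.99$. Below, $c$ and $C$ denote positive constants that depend only on $\eta$, and $c_0$ is chosen last. Set

$$\alpha=0.99\,\eta,\qquad d=\alpha^2/4,\qquad t_0=de^{-1/d}/4<1/12.$$

Let $R(t)=\psi(t)/t$, which is a polynomial. Rescale $\Phi$ so that $\max_{[0,1]}R=N$. In particular, $\psi(t)\le Nt$.

*Test classes.* Given $J\le N/2$ and a list $\mathcal P$ of at most $\eta N/400$ nonempty sets, build a class from two kinds of datapoints:

- For each $j\in\{1,\dots,J\}$, take $\mu=\lfloor N/(2J)\rfloor$ *singletons* with $A_n=\{j\}$.
- Add *probes* whose sets run through $\mathcal P$. Repeat the whole list so that there are between $\eta N/800$ and $\eta N/400$ probes.

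The class has at most $N$ datapoints, of which at most $(\eta/100)J\mu$ are probes. If $q$ $\eta$-covers it, then at least $\alpha J\mu$ singletons satisfy $p_n\ge\eta p_n^*$. For a singleton of component $j$ we have $p_n\le\delta+q_j$, and (1) gives $p_n^*\ge\mu/|S|\ge1/(1.01J)$. Hence, for large $N$,

$$q_j\ge\alpha/J\quad\text{for at least }\alpha J\text{ indices }j\in\{1,\dots,J\}.\tag{3}$$

*Step 1: $\psi$ grows at most logarithmically.* Let $\bar\psi$ be the least concave nondecreasing majorant of $\psi$ on $[0,1]$. Then $0\le\bar\psi(t)\le Nt$.

Fix $s\in[C/N,1]$, and put $L=\lceil1/(\alpha^2s)\rceil$ and $w=\lceil sL\rceil\le L$. Then $s\le w/L\le(1+\alpha^2)s$. Take $J=\lfloor N/2\rfloor$, arrange $L$ further components in a cycle, and let $\mathcal P$ list the $L$ windows of $w$ consecutive components. For large enough $C$ we have $L\le\eta N/400$. Let $M$ be the number of probes in this test class.

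One competitor puts mass $s/w$ on each cycle component and the rest on component $0$. It has $F=M\psi(s)$.

By (3), a covering maximizer leaves mass at most $1-\alpha^2$ for the cycle. Its probes therefore have average mass at most $(1-\alpha^4)s$. Its singletons contribute at most $N\sum_jq_j\le N$ to $F$. Jensen's inequality gives

$$M\psi(s)\le M\bar\psi\big((1-\alpha^4)s\big)+N .$$

Thus $\psi(s)\le\bar\psi((1-\alpha^4)s)+C$. This also holds for the remaining small $s$, because $\psi(s)\le Ns$. The right side is concave and nondecreasing in $s$, so it also bounds $\bar\psi(s)$. Iterating until the argument is below $1/N$ yields

$$\psi(s)\le C\log(2+Ns)\qquad\text{for all }s\in[0,1].\tag{4}$$

In particular, $H\le C\log N$. Also, a point $t_+$ with $R(t_+)=N$ satisfies $Nt_+\le C\log(2+Nt_+)$, so $t_+\le C/N$.

*Step 2: $\psi$ has a wide, deep trough.* Let $\varphi_i$ be the average of $\Phi(v)-\Phi(\delta,\dots,\delta)$ over all $v\in\{\delta,1\}^K$ with $i$ ones. Then

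$$\psi(t)=\sum_{i=0}^K\varphi_i\binom Kit^i(1-t)^{K-i}=\sum_{i=1}^K\binom Ki(\Delta^i\varphi)_0\,t^i,\tag{5}$$

where $\Delta$ is the forward difference. The coefficient of $t^i$ is at most $2^bH(2K)^i/i!$ in absolute value.

Set $D=\min(K,\lceil C\beta\rceil)$ and $t_1=t_0D/K$. Let $P$ consist of the terms of $R$ of degree less than $D$. If $D=K$, then $P=R$. Otherwise, for $0\le t\le t_1$,

$$|P(t)-R(t)|\le2^{b+1}HK\sum_{i\ge D}\Big(\frac{2eKt}{i}\Big)^i\le2^{b+2-D}HK\le\frac N{20}.$$

The last inequality uses $K\le N$, $H\le C\log N$, and a large enough constant in $D$.

For small $c_0$ we have $t_+\le t_0/(14K)=t_1/(14D)$, and so $P(t_+)\ge0.95N$. Lemma 1 (App. A) now gives numbers $0<\ell\le t$ with $t+\ell\le t_1$ such that $|P|\ge0.95N/4$ on $[t,t+\ell]$ and

$$\kappa:=t/\ell^2=128^2D^2/t_1\le CK\min(K,\beta).$$

Note that $t\ge\ell\ge1/\kappa$.

On this interval $|R|\ge N/6$, so $R$ has constant sign there. A positive sign contradicts (4), since $Nt\ge N/\kappa$ is large when $c_0$ is small. Therefore

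$$\psi\le-Nt/6\qquad\text{on }[t,t+\ell].\tag{6}$$

*Step 3: every covering model falls into the trough.* Lemma 2 (App. B) provides $J\in[1/\ell,C/\ell]$ and a list $\mathcal P$ of subsets of $\{1,\dots,J\}$. For every $q$ satisfying (3), a fraction at least $c\ell/t$ of these sets has mass in $[t,t+\ell]$.

The list has length at most $C\kappa\log(2\kappa)$ in case (a) and at most $C\kappa$ in case (b). Also $J\le C\kappa$. For small $c_0$, these data thus define a test class.

Let $q$ be a covering maximizer on it, and let $\bar t$ be the average of $q(A_n)$ over its datapoints. By (4), (6) and Jensen's inequality,

$$F(q)/N\le C\log(2+N\bar t)-cN\ell.\tag{7}$$

In case (a), we have $\bar t\le1$ and $N\ell\ge N/\kappa\ge(\log N)/(Cc_0)$.

In case (b), the probes have average mass at most $4t$ by Lemma 2, and the singletons have average mass at most $1/J\le t$. Since $Nt\ge1$, the first term of (7) is at most $C\sqrt{Nt}$. On the other hand, $N\ell=\sqrt{Nt}\sqrt{N/\kappa}\ge\sqrt{Nt/(Cc_0)}$.

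In both cases $F(q)<0$ for small $c_0$. The point mass on component $0$ is then better than $q$, a contradiction. ∎

Intuitively, an objective that keeps rare datapoints must rise steeply on the scale $1/N$ and slowly afterwards. With too few samples or bits, its polynomial can do so only by plunging somewhere else. The probes make that plunge unavoidable for any model that spreads its mass.

A matching objective exists for all decoder families at once.

**Theorem 2.** *Let $N\ge2$ and $0<\varepsilon\le1/2$. Let $m\le N$ and $D$ be positive integers with $mD^2\ge N\log^2(5/\varepsilon)$. There is an objective with $K=mD$ samples that cancels at most $\log_2(3+20^D/\log N)$ bits and has the following property. On every class with at most $N$ datapoints, every maximizer satisfies*

$$\frac1{|S|}\sum_{n\in S}\frac{p_n^*}{p_n}\le1+\varepsilon.\tag{8}$$

*In particular, its average log-likelihood is within $\varepsilon$ of the maximum, and it $\eta$-covers the class if $\varepsilon\le(1-\eta)^3$.*

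(Proof) Put $\rho=\varepsilon/(2+\varepsilon)\in[\varepsilon/5,1/5]$ and $z=(1-\frac1{2N})^m\ge\frac12$. With the Chebyshev polynomial $T_D$, define

$$r(t)=\frac{T_D\big(2(1-t)^m/z-1\big)}{T_D(2/z-1)}=\sum_{i=0}^Da_i(1-t)^{mi}.$$

Since $2/z-1\ge1+m/N\ge\cosh\sqrt{m/N}$, the denominator is at least $\frac12e^{D\sqrt{m/N}}\ge5/(2\varepsilon)\ge1/\rho$. Hence $r(0)=1$ and $|r|\le\rho$ on $[\frac1{2N},1]$. On $[0,\frac1{2N}]$, the function $r$ is positive and convex, because $T_D$ is positive, increasing and convex on $[1,\infty)$.

With $w_l=\sum_{i\ge l/m}a_i$, set

$$\Phi(v)=-\sum_{l=1}^K\frac{w_l}{l}\prod_{k=1}^l(1-v_k),\qquad\Psi(t)=-\sum_{l=1}^K\frac{w_l}{l}(1-t)^l.$$

Independence gives $L_\Phi(q)=\sum_n\Psi(p_n)$. Summing geometric series gives $\Psi'(t)=(1-r(t))/t$. The properties of $r$ now imply

$$t\Psi'(t)\le1+\rho\quad\text{and}\quad\Psi'(t)\ge(1-\rho)\min(1/t,\,2N)\qquad\text{on }[0,1].$$

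At a maximizer, the derivative towards any point mass is nonpositive. Thus, for all $u\in U$,

$$\sum_n\Psi'(p_n)u_n\le\sum_n\Psi'(p_n)p_n\le(1+\rho)|S|.\tag{9}$$

Choosing $u$ with $u_n=1$ gives $\Psi'(p_n)\le(1+\rho)N<2(1-\rho)N$. Therefore $p_n>\frac1{2N}$ and $\Psi'(p_n)\ge(1-\rho)/p_n$. Integrating (9) against a maximum likelihood mixture proves (8), since $(1+\rho)/(1-\rho)=1+\varepsilon$.

The likelihood claim follows from Jensen's inequality. For the covering claim, put $y_n=p_n/p_n^*$. By (1) and (8), the average of $y_n+1/y_n-2=(1-y_n)^2/y_n$ is at most $\varepsilon$. So at most a fraction $\varepsilon/(1-\eta)^2\le1-\eta$ of the datapoints has $y_n<\eta$.

It remains to bound the cancellation. All roots of $y\mapsto T_D(2y/z-1)$ are positive, so its coefficients alternate in sign. Hence $\sum_i|a_i|\le T_D(2/z+1)\le10^D$. For $l\le m$ we have $w_l=1-r(1)$. The range of $\Phi$ therefore has length at most

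$$\sum_l|w_l|/l\le(1+\rho)(1+\log m)+10^D\log D.$$

The reward is at least $\Psi(1)-\Psi(\delta)\ge(1-\rho)\log(2N)$. The ratio of the two is at most $3+20^D/\log N$. ∎

With all $w_l=1$, the function $\Psi$ would be the truncated series of Tajwar et al. (2026). The signed weights make its derivative close to $1/t$ down to $t=\frac1{2N}$ with fewer samples, at the price of cancellation.

**Corollary.** *Let $K^*(N,b,\eta)$ be the least $K$ for which some objective cancels at most $b$ bits and has only $\eta$-covering maximizers on all classes with at most $N$ datapoints. For fixed $\eta\in[0.99,1)$, uniformly in $b\in[2,\infty]$,*

$$K^*(N,b,\eta)=\Theta\Big(\sqrt N+\frac N{b+\log\log N}\Big).$$

*For every other fixed $\eta\in(0,1)$, the same upper bound holds, and the lower bound loses at most a factor $\log N$.*

(Proof) The lower bounds are Theorem 1. For the upper bound, apply Theorem 2 with

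$$\varepsilon=\tfrac12(1-\eta)^3,\qquad D=\min\big(\lceil\sqrt N\rceil,\lfloor(\beta-2)/5\rfloor\big),\qquad m=\big\lceil N\log^2(5/\varepsilon)/D^2\big\rceil.$$

For large $N$ we have $m\le N$ and $3+20^D/\log N\le3+2^{b-2}\le2^b$. Finally, $mD=O(\sqrt N+N/\beta)$. ∎

## 3 Examples

**Signed combinations.** A linear combination of importance weighted terms, with coefficients $c_i$ that sum to one, cancels at most $\log_2\sum_i|c_i|$ bits. Indeed, each term varies by at most $\log(1/\delta)$ on $\{\delta,1\}^K$, and $\psi(1)=\log(1/\delta)$. A jackknife of fixed order (Nowozin, 2018) has coefficients polynomial in $K$. By Theorem 1, it needs $\Omega(N/\log^2N)$ samples even to guarantee $0.01$-covering.

**Monotone objectives.** For importance weighting, best-of-$K$ training and all other monotone objectives, the failure has an explicit form.

**Proposition 1.** *Let $\Phi$ be coordinatewise nondecreasing, and let $N>3K$. Consider the set class in which $K$ components have three singletons each and $N-3K$ components have one each. Every maximizer gives the latter components zero mass.*

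(Proof) In (5), the $\varphi_i$ are nondecreasing and not all equal. Thus $\psi'(t)/(1-t)^{K-1}$ is positive and nondecreasing on $(0,1)$.

Suppose a component with one datapoint has mass $s>0$. Every component with three datapoints has mass at least $s$, since otherwise a swap would increase $F$. One of them therefore has mass $t\in[s,1/K)$. Moving mass to it changes $F$ at the rate

$$3\psi'(t)-\psi'(s)\ge\big(3(1-t)^{K-1}-1\big)\psi'(s)\ge(3/e-1)\psi'(s)>0,$$

a contradiction. ∎

**Classes without overlap.** The probes in Theorem 1 cannot be dispensed with. If every datapoint is explained by a single component, exponentially fewer samples suffice.

**Proposition 2.** *For $0<\varepsilon\le1/2$, there is an objective with $K=O(\varepsilon^{-1}\log(N/\varepsilon))$ samples whose maximizers have average log-likelihood within $\varepsilon$ of the maximum on every set class that consists of singletons.*

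(Proof) Let $\lambda(t)=\log(1+(1-\delta)t/\delta)$. Up to a constant, the log-likelihood is $\sum_n\lambda(q(A_n))$. Take nodes $s_i=e^{-\varepsilon i}$ for $0\le i\le h$, where $h$ is minimal with $s_h\le\varepsilon\delta$.

Let $\psi$ be the polynomial of degree at most $K=2h+2$ that matches $\lambda$ at $0$, and matches $\lambda$ and $\lambda'$ at each node. By (5), it comes from some objective. The Hermite remainder is

$$\lambda(t)-\psi(t)=\frac{\lambda^{(2h+3)}(\xi)}{(2h+3)!}\;t\prod_i(t-s_i)^2\ge0,$$

for some $\xi\in[0,1]$, because odd derivatives of $\lambda$ are positive.

Round the masses of a maximum likelihood mixture down to nodes or to $0$, and put the surplus on component $0$. This loses at most $\varepsilon$ per datapoint, and $\psi=\lambda$ at the rounded masses. Any maximizer has at least this value of $F$, and $\lambda\ge\psi$ gives the claim. ∎

## 4 Conclusion

The loss of variation found by Wolff et al. is not specific to the logarithm. To avoid it for every decoder family, a function of sampled likelihoods needs order $\sqrt N$ samples. If it cancels only $O(\log N)$ bits, it needs nearly one sample per datapoint of the label.

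Like their theorem, ours concerns the cross-modal term rather than a full ELBO. It is a worst-case asymptotic statement with unoptimized constants, and its Gaussian examples restrict the decoder to finitely many means. Theorem 2 does not guarantee low-variance gradients.

The results favor objectives that use other information. Such objectives can compare generated samples with each other (Frongillo et al., 2022), or use an encoder that sees the datapoint (Suzuki et al., 2016; Wu and Goodman, 2018).

## A  A polynomial that is large near zero is large on a wide interval

We use two classical inequalities (Borwein and Erdélyi, 1995).

- **Chebyshev:** a polynomial of degree at most $D$ that is bounded by $1$ on $[-1,1]$ is bounded by $(2y)^D$ at $y\ge1$.
- **Bernstein:** a trigonometric polynomial $g$ of degree at most $D$ satisfies $\|g'\|_\infty\le D\|g\|_\infty$.

**Lemma 1.** *Let $P$ have degree at most $D$, where $D\ge1$. Let $t_1>0$ and $0\le t_+\le t_1/(14D)$, with $P(t_+)\ne0$. Then there are $0<\ell\le t$ with $t+\ell\le t_1$ and $t/\ell^2=128^2D^2/t_1$ such that $|P|\ge|P(t_+)|/4$ on $[t,t+\ell]$.*

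(Proof) Rescale so that $t_1=1$. Put $G(x)=P(x)(1-x)^{7D}$ and $\Lambda=\max_{[0,1]}|G|$. Bernoulli's inequality gives $\Lambda\ge|P(t_+)|/2$.

On $[0,1/4]$ we have $|P|\le(4/3)^{7D}\Lambda$. By Chebyshev's inequality, $|P|\le14^D(4/3)^{7D}\Lambda$ on $[0,1]$. Hence, on $[1/2,1]$,

$$|G|\le\big(14\,(2/3)^7\big)^D\Lambda<\Lambda.$$

The maximum is therefore attained at some $\sin^2\omega_0$ with $0\le\omega_0<\pi/4$.

The function $G(\sin^2\omega)$ is a trigonometric polynomial of degree at most $16D$. By Bernstein's inequality, its modulus is at least $\Lambda/2$ on $[\omega_0,\omega_0+2\xi]\subset[0,\pi/3]$, where $\xi=1/(64D)$.

Set $t=\sin^2(\omega_0+\xi)$ and $\ell=\xi\sqrt t/2$. Since $\sqrt t\ge\xi/2$, we have $\ell\le t$. On $[\omega_0+\xi,\omega_0+2\xi]$, the derivative of $\sin^2$ is at least $\sqrt t$. The image of this interval thus contains $[t,t+\ell]$, and there $|P|\ge|G|\ge\Lambda/2$. ∎

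## B  A covering model cannot avoid the probes

We use the relative approximation theorem (Li et al., 2001; Har-Peled and Sharir, 2011) in the following form. Consider a distribution on a finite set, a family of events of VC dimension at most $v$, and $0<p\le1/2$. There is a list of $O((v/p)\log(1/p))$ points of the support such that every event of probability at least $p$ contains a fraction at least $p/2$ of the list.

The constants $\alpha,d,t_0$ are those in the proof of Theorem 1.

**Lemma 2.** *Let $0<\ell\le t\le t_0$, $\kappa=t/\ell^2$ and $J=\lceil4/(\alpha\ell)\rceil$. There is a list of at most $C\kappa\log(2\kappa)$ nonempty subsets of $\{1,\dots,J\}$ with the following property. For every $q\ge0$ with $\sum_jq_j\le1$ that satisfies (3), a fraction at least $c\ell/t$ of the sets has mass in $[t,t+\ell]$.*

*If $\eta=0.99$, there is such a list of length at most $C\kappa$ whose sets have average mass at most $4t$.*

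(Proof) *General $\eta$.* Fix $q$, and call $j$ *small* if $q_j\le\ell$. At most $1/\ell\le\alpha J/2$ indices are not small. By (3), the small indices have total mass at least $\alpha^2/2=2d$.

Draw the indices in uniformly random order. Let $s_i$ be the mass of the first $i$ indices, and let $i^*$ be the first $i$ with $s_i\ge t$. Before time $i^*$, the undrawn small indices have mass at least $2d-t\ge d$.

We first show that the walk lands in $[t,t+\ell]$ with constant probability. This is an analogue, for sampling without replacement, of a renewal inequality of Bloomfield (1971). Define

$$W(s)=\mathbb 1\{s\le t+\ell\}\,\exp\Big(-\frac1d\sum_{j=1}^J\min(q_j,\;t+\ell-s)\Big).$$

Suppose the current sum is $s<t$, and let $\nu$ be the number of indices with $q_j>t+\ell-s$. Drawing one of these lowers $W$ by $W(s)$. Drawing any other index $j$ gives

$$W(s+q_j)\ge W(s)\,e^{\nu q_j/d}\ge W(s)\,(1+\nu q_j/d).$$

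All small indices are of the second kind. Summed over the undrawn indices, the gains are thus at least $\nu W(s)$ and the losses at most $\nu W(s)$. So $W(s_i)$, stopped at $i^*$, is a submartingale. Since $W\le1$,

$$\Pr(s_{i^*}\le t+\ell)\ge\mathbb E\,W(s_{i^*})\ge W(0)\ge e^{-1/d}.$$

Each step up to $i^*$ collects small mass at least $d/J$ in conditional expectation. The small mass collected by time $i^*$ is at most $t+\ell\le2t$. Hence $\mathbb E\,i^*\le2tJ/d$. For $k=\lceil tJ/t_0\rceil\le J$, Markov's inequality gives $\Pr(i^*>k)\le e^{-1/d}/2$.

Now let $A$ be a prefix of the random order, with independent uniform length in $\{1,\dots,k\}$. Its distribution does not depend on $q$, and

$$\Pr\big(q(A)\in[t,t+\ell]\big)\ge p:=\frac{e^{-1/d}}{2k}\ge\frac{c\ell}{t}.$$

Viewed as conditions on the indicator vector of $A$, these events are intersections of two halfspaces in $\mathbb R^J$. They therefore have VC dimension $O(J)$. The relative approximation theorem gives one list that works for all $q$, of length $O((J/p)\log(1/p))\le C\kappa\log(2\kappa)$.

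*The case $\eta=0.99$.* Arrange the indices in a cycle and put $k=\lceil2tJ\rceil+4$. Since $tJ\ge4$, we have $k\le4tJ\le J$. List all $Jk\le C\kappa$ cyclic windows of lengths $1,\dots,k$. Their average mass is at most $k/J\le4t$.

Let $\zeta=1-\alpha^2<0.04$. By (3), $\sum_j(1/J-q_j)_+\le\zeta$. Since $\sum_jq_j\le1$, also $\sum_j(q_j-1/J)_+\le\zeta$. We exclude two kinds of indices.

- Call $j$ *heavy* if $q_j>2/J$. Heavy indices have total mass at most $2\zeta$.
- Call $j$ *slow* if the window of length $k$ starting at $j$ has mass below $k/(2J)$. Summing deficits over all windows of length $k$ shows that at most $2\zeta J$ indices are slow. Those that are not heavy have total mass at most $4\zeta$.

Lay out consecutive half-open arcs of lengths $q_1,\dots,q_J$ on a circle, whose circumference is at least $1-\zeta$. Call a point $y$ *good* if its arc is neither heavy nor slow, and the arc of $y+t$ is not heavy. Good points have measure at least $1-9\zeta>1/2$. Their arcs have length at most $2/J$, so they meet at least $J/4$ arcs.

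For a good $y$, the window from the arc of $y$ to the arc of $y+t$ has mass in $[t,t+4/J]\subseteq[t,t+\ell]$. Its length is at most $k$, because its first arc is not slow and $t+2/J\le k/(2J)$. So at least $J/4$ of the $Jk$ windows qualify, a fraction $1/(4k)\ge c\ell/t$. ∎
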